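\documentclass[a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\bb}{\mathbf b}
\newcommand{\bn}{\mathbf n}
\newcommand{\bff}{\mathbf f}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\bM}{\mathbf M}
\newcommand{\bI}{\mathbf I}
\newcommand{\E}{\mathcal E}
\newcommand{\Hh}{\mathcal H}
\newcommand{\J}{\mathcal J}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\dist}{dist}
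\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Sharp bounds for the viscous energy in level-set optimization of Stokes--Darcy flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Li, and Zhu proved that the viscous energy of a level-set Stokes--Darcy model has a minimizer among viscosity solutions of the Eikonal equation with prescribed fluid volume. We determine how much this class loses when the Beavers--Joseph--Saffman coefficient is positive. Let $\varepsilon$ be the interface width and $\eta$ the ersatz floor. For unforced through-flow in a convex domain, with a boundary velocity that agrees with no nonzero rigid motion on an open patch, the energy in that class is bounded below independently of small $\varepsilon$ and $\eta$. Over signed-distance functions the optimum tends to zero. In three dimensions, for every nonzero boundary velocity, we identify its limit as $\varepsilon\to0$ exactly. The limit is $O(\eta)$ and depends on neither the permeability nor the friction coefficient. For unforced flow in a simply connected plane domain with normal boundary velocity, we find the exact coefficient of $\eta$ as $\eta\to0$. It is an infimum over flows without eddies, and it is finite if such a flow exists. When these assumptions hold together and $\varepsilon$ is small enough in terms of $\eta$, the viscosity class loses a factor of exact order $1/\eta$.
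\end{abstract}

\noindent\textbf{Keywords:} Topology optimization, Stokes--Darcy systems, Eikonal constraint, signed-distance functions, optimal bounds, nonexistence of minimizers

\section{Introduction}

A fluid that slides along a porous body experiences a tangential friction, described by the Beavers--Joseph--Saffman (BJS) law \cite{BJ,Saffman}. When the body is being designed, the location and the orientation of this friction become design variables. Friction acts on surfaces, so a volume constraint does not limit it. The optimal value may therefore depend strongly on which interfaces are admitted.

Existence theorems in fluid topology optimization go back to the resistance model of Borrvall and Petersson \cite{BP}. Wiker, Klarbring, and Borrvall \cite{WKB} treated a regularized problem with Stokes and Darcy regions, and Garcke and Hecht \cite{GH} a phase-field problem. For a fixed interface, Buka\v c, Muha, and Salgado \cite{BMS} proved convergence of a diffuse Stokes--Darcy approximation. Recently Zhou, Li, and Zhu \cite{ZLZ} introduced a level-set design model that retains the BJS term. They showed that the viscous energy has a minimizer among viscosity solutions of $|\nabla\phi|=1$. This class is motivated by signed-distance functions, which their algorithm produces at each reinitialization, and they leave broader classes for future work. We know of no earlier estimate of the optimal value for this model, in their class or in a larger one.

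Our arguments draw on several lines of work. Kohn and Lipton \cite{KL1,KL2} found the optimal lower bound for the dissipation of a mixture of two Stokes fluids, and the laminates in Section~\ref{sec:plane} come from that theory. There the interfaces carry no friction, whereas here the friction of a fine mixture diverges. The production of a bulk drag by small inclusions is classical \cite{Allaire}. Briane, Milton, and Treibergs \cite{BMT,BM} asked which fields can be realized by some conductivity, and we answer an approximate question of this kind for flows. Alberti, Crippa, and Mazzucato \cite{ACM} showed that Sobolev velocities can destroy the Sobolev regularity of a transported scalar. Lemma~\ref{lem:cube} is a stationary construction in the same spirit.

This paper makes three contributions, all for a positive BJS coefficient.
\begin{itemize}
\item For unforced through-flow in a convex domain, under the non-rigidity condition (H) below, the viscous energy is uniformly positive on the class of \cite{ZLZ}. Its infimum over signed-distance functions tends to zero with the two regularization parameters.
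\item In three dimensions, with any nonzero boundary velocity, every incompressible flow with that boundary velocity is a strong $H^1$ limit of states, and the limiting fluid region can be prescribed independently. This gives the exact infimum over all designs. For non-rigid data the infimum is not attained.
\item In the plane, eddies are an obstruction. For unforced flow in a simply connected domain with normal boundary velocity, we find the exact leading coefficient of the infimum as the ersatz floor tends to zero.
\end{itemize}

Section~\ref{sec:model} recalls the model and states the results. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:sd} constructs signed-distance designs. Sections~\ref{sec:space} and~\ref{sec:plane} determine the optimal values in three and two dimensions. Section~\ref{sec:examples} applies the results to the benchmarks of \cite{ZLZ}. Appendix~\ref{app} contains the Korn inequality behind the lower bound.

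\section{Optimization model and main results}\label{sec:model}

\subsection{Level-set state equations}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Fix a viscosity $\mu>0$, a permeability $K>0$, and a BJS coefficient $\alpha>0$, and put $\beta=\alpha\mu/\sqrt K$. Following \cite{ZLZ}, set
\begin{gather*}
\delta_\varepsilon(s)=\frac{1+\cos(\pi s/\varepsilon)}{2\varepsilon}\,\mathbf 1_{\{|s|<\varepsilon\}},\qquad
\Hh_\varepsilon(s)=\int_{-\infty}^s\delta_\varepsilon,\\
\Hh_p(\phi)=\eta+(1-\eta)\Hh_\varepsilon(\phi),\qquad \Hh_f(\phi)=1+\eta-\Hh_p(\phi).
\end{gather*}
The fluid occupies $\{\phi<0\}$. Write $\E(\bu)$ for the symmetric gradient, $\bP_{\be}=\bI-\be\otimes\be$, and $\bP_\tau(\phi)=\bP_{\nabla\phi/|\nabla\phi|}$. A \emph{rigid motion} is an affine field $\bR$ with $\E(\bR)=0$.

Let $\V$ be the space of divergence-free fields in $H_0^1(\Omega)^d$. The boundary velocity $\bu_d$ is the trace of a divergence-free field $\bu_D\in H^1(\Omega)^d$, and $\X=\bu_D+\V$. For $\bff\in L^2(\Omega)^d$, the state $\bu(\phi)\in\X$ is defined by
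\begin{equation}\label{eq:state}
a(\phi;\bu(\phi),\bv)=\int_\Omega\bff\cdot\bv\dx\qquad\forall\bv\in\V,
\end{equation}
where
\[
a(\phi;\bu,\bv)=\int_\Omega\Big(2\mu\Hh_f(\phi)\E(\bu):\E(\bv)+\frac\mu K\Hh_p(\phi)\bu\cdot\bv
+\beta\delta_\varepsilon(\phi)|\nabla\phi|\,\bP_\tau(\phi)\bu\cdot\bv\Big)\dx .
\]
If $\bff=0$, the state minimizes $a(\phi;\bu,\bu)$ over $\X$.

We use three standard facts on bounded connected Lipschitz domains \cite[Chapter III]{Galdi}. A datum in $H^{1/2}$ with zero total flux has a divergence-free $H^1$ extension. Smooth compactly supported divergence-free fields are dense in $\V$. Their $L^2$ closure consists of the divergence-free fields with zero normal trace.

\subsection{Admissible classes}

Fix $0<V_0<|\Omega|$ and assume $0<\eta<V_0/|\Omega|$. The objective is the viscous energy
\[
\J(\phi)=\int_\Omega2\mu\Hh_f(\phi)|\E(\bu(\phi))|^2\dx .
\]
We compare three classes:
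\begin{align*}
\A_{\rm all}&=\Big\{\phi\in W^{1,\infty}(\Omega):\ \operatorname*{ess\,inf}_\Omega|\nabla\phi|>0,\ \int_\Omega\Hh_f(\phi)\dx=V_0\Big\},\\
\A_{\rm sd}&=\{\phi\in\A_{\rm all}:\ |\phi|=\dist(\cdot,\{\phi=0\})\},\\
\A_{\rm vis}&=\{\phi\in\A_{\rm all}:\ \phi\text{ is a viscosity solution of }|\nabla\phi|-1=0\text{ in }\Omega\}.
\end{align*}
The last is the class $\A_1$ of \cite{ZLZ}, once the norm bound imposed there is large enough to be inactive. The second consists of the designs left unchanged by reinitialization.

Let $m_{\rm all}$, $m_{\rm sd}$, and $m_{\rm vis}$ be the infima of $\J$ over these classes. The coefficients of $a$ depend on $\phi$ and $\varepsilon$ only through $\phi/\varepsilon$, so $m_{\rm all}$ does not depend on $\varepsilon$. Since $\Hh_f\ge\eta$,
\begin{equation}\label{eq:trivial}
m_{\rm sd}(\varepsilon,\eta)\ge m_{\rm all}(\eta)\ge\eta D_0,\qquad D_0:=\min_{\bu\in\X}\int_\Omega2\mu|\E(\bu)|^2\dx .
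\end{equation}
Here $D_0>0$ unless $\bu_d$ is the trace of a rigid motion.

\subsection{Statement of the results}

The lower bound needs the following condition.
\begin{itemize}
\item[(H)] The normal component $\bu_d\cdot\bn$ is not identically zero, and no nonzero rigid motion agrees with $\bu_d$ on a nonempty relatively open subset of $\partial\Omega$.
\end{itemize}
No-slip walls with parabolic profiles on flat ports satisfy (H).

\begin{theorem}[Lower bound in the viscosity class]\label{thm:lower}
Let $\Omega$ be convex, let $\bff=0$, and assume \textup{(H)}. There are $c,C,\varepsilon_0>0$ such that
\[
c\le\J(\phi)\le C\qquad\text{for all }\varepsilon,\eta\le\varepsilon_0\text{ and all }\phi\in\A_{\rm vis}.
\]
\end{theorem}

\begin{theorem}[Signed-distance designs]\label{thm:checker}
If $\bff=0$, then $m_{\rm sd}(\varepsilon,\eta)\to0$ as $(\varepsilon,\eta)\to(0,0)$.
\end{theorem}

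To state the exact values, put $V_\eta=(V_0-\eta|\Omega|)/(1-\eta)\in(0,V_0)$ and $h_A=\eta+(1-\eta)\mathbf 1_A$. Thus $\int_\Omega h_A=V_0$ exactly when $|A|=V_\eta$. For fixed $\eta$, we call a pair $(A,\bu)$ \emph{attainable} if there are designs $\phi_\varepsilon\in\A_{\rm sd}$, one for each small $\varepsilon$, such that
\[
\Hh_f(\phi_\varepsilon)\to h_A\ \text{ in }L^1(\Omega),\qquad \bu(\phi_\varepsilon)\to\bu\ \text{ in }H^1(\Omega)^d\qquad(\varepsilon\to0).
\]
By the triangle inequality, the set of attainable pairs is closed in these norms. Every attainable pair satisfies
\begin{equation}\label{eq:attain}
\limsup_{\varepsilon\to0}m_{\rm sd}(\varepsilon,\eta)\le\int_\Omega2\mu h_A|\E(\bu)|^2\dx .
\end{equation}

\begin{theorem}[Optimal value in three dimensions]\label{thm:space}
Let $d=3$ and $\bu_d\ne0$.
\begin{itemize}
\item[(a)] Every pair $(A,\bu)$ with $A\subset\Omega$ measurable, $|A|=V_\eta$, and $\bu\in\X$ is attainable.
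\item[(b)] For every $\eta$,
\begin{equation}\label{eq:space}
m_{\rm all}(\eta)=\lim_{\varepsilon\to0}m_{\rm sd}(\varepsilon,\eta)=\inf_{|A|=V_\eta}\ \min_{\bu\in\X}\int_\Omega2\mu h_A|\E(\bu)|^2\dx .
\end{equation}
This number is independent of $K$, $\alpha$, and $\bff$. It is at most $C\eta$, with $C$ independent of $\eta$.
\item[(c)] If $\bu_d$ is not the trace of a rigid motion, then $\J$ has no minimizer in $\A_{\rm all}$.
\end{itemize}
\end{theorem}

The right side of \eqref{eq:space} is the design problem for two Stokes fluids with no drag and no friction, the setting of \cite{KL1,KL2}.

Now let $\Omega\subset\R^2$ be simply connected. Each $\bu\in\X$ has the form $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$ with $\psi\in H^2(\Omega)\subset C(\overline\Omega)$. An \emph{eddy} of $\bu$ is a connected component of a set $\{\psi<c\}$ or $\{\psi>c\}$ whose closure lies in $\Omega$. Let $\X_0$ be the set of flows in $\X$ without eddies. Equivalently, $\psi$ obeys the maximum and minimum principles on every open set $O\Subset\Omega$. Define
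\begin{equation}\label{eq:m}
\mathfrak m=\inf\Big\{\int_\Omega\frac{2\mu|\E(\bu)|^2}{\rho}\dx:\ \bu\in\X_0,\ 0\le\rho\le1,\ \int_\Omega\rho\dx=|\Omega|-V_0\Big\},
\end{equation}
with $0/0=0$ and $t/0=\infty$ for $t>0$. Taking $\rho$ constant shows that $\mathfrak m<\infty$ if and only if $\X_0\ne\emptyset$.

\begin{theorem}[Optimal value in the plane]\label{thm:plane}
Let $\Omega\subset\R^2$ be simply connected, let $\bff=0$, and let the tangential component of $\bu_d$ vanish. Then
\[
\limsup_{\varepsilon\to0}m_{\rm sd}(\varepsilon,\eta)\le\eta\,\mathfrak m\quad\text{for every }\eta,\qquad\text{and}\qquad
\lim_{\eta\to0}\frac{m_{\rm all}(\eta)}\eta=\mathfrak m .
\]
\end{theorem}

These theorems and \eqref{eq:trivial} give the size of the loss.

\begin{corollary}[Cost of the viscosity constraint]\label{cor}
Assume the hypotheses of Theorem~\ref{thm:lower}. If $d=2$, assume also that the tangential component of $\bu_d$ vanishes and that $\X_0\ne\emptyset$. There are $c,C>0$ such that, for each small $\eta$ and all $\varepsilon$ below a threshold depending on $\eta$,
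\[
\frac c\eta\le\frac{m_{\rm vis}(\varepsilon,\eta)}{m_{\rm sd}(\varepsilon,\eta)}\le\frac{m_{\rm vis}(\varepsilon,\eta)}{m_{\rm all}(\eta)}\le\frac C\eta .
\]
\end{corollary}

\section{Lower bound in the viscosity class}\label{sec:lower}

In a bounded convex domain, every Lipschitz viscosity solution of $|\nabla\phi|-1=0$ is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:lions}
\phi(x)=\min_{y\in\partial\Omega}\big(\phi(y)+|x-y|\big);
\end{equation}
see \cite{Lions}. Each sublevel set is thus the part in $\Omega$ of a union of balls centered on $\partial\Omega$. For example, the signed distance to an interior fluid ball does not belong to $\A_{\rm vis}$.

Let $\phi\in\A_{\rm vis}$ and $|s|<\varepsilon\le1$. The volume constraint forces $\phi>-\varepsilon$ somewhere, so $s-\min\phi\le2+\diam\Omega$. Lemma~\ref{lem:korn} therefore applies and gives
\begin{equation}\label{eq:korn}
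\int_{\{\phi<s\}}|\bv|^2+\int_{\{\phi=s\}}|\bv|^2\le C(\Omega)\Big(\int_{\partial\Omega}|\bv|^2+\int_{\{\phi<s\}}|\E(\bv)|^2\Big)\qquad\forall\bv\in H^1(\Omega)^d.
\end{equation}
Integrals over hypersurfaces are taken with surface measure. We average over $s$ by means of the Fubini and coarea formulas
\begin{equation}\label{eq:average}
\int\delta_\varepsilon(s)\int_{\{\phi<s\}}g\ \mathrm ds=\int_\Omega(1-\Hh_\varepsilon(\phi))g,\qquad
\int\delta_\varepsilon(s)\int_{\{\phi=s\}}g\ \mathrm ds=\int_\Omega\delta_\varepsilon(\phi)g .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply \eqref{eq:korn} and \eqref{eq:average} to a constant field and to $\bu_D$. For $\bu=\bu(\phi)$ this gives
\begin{equation}\label{eq:apriori}
\int_\Omega\delta_\varepsilon(\phi)\dx\le C,\qquad \J(\phi)\le a(\phi;\bu,\bu)\le a(\phi;\bu_D,\bu_D)\le C,
\end{equation}
which proves the upper bound. Applying them to $\bu$, and using $\Hh_\varepsilon\le\Hh_p$ and $1-\Hh_\varepsilon\le\Hh_f$, we also obtain $\|\bu\|_{L^2}\le C$.

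Suppose the lower bound fails. Then there are $\varepsilon_n,\eta_n\to0$ and $\phi_n\in\A_{\rm vis}$ with $\J(\phi_n)\to0$. After extraction, the states $\bu_n$ converge weakly in $L^2$ to a divergence-free field $\bu$ with normal trace $\bu_d\cdot\bn$.

\emph{Step 1: the fluid comes to rest.} Fix $r_0>0$ and a norm on the rigid motions. For every $\kappa>0$ there is $C_\kappa$ such that
\begin{equation}\label{eq:nonrigid}
\|\bR\|\le\kappa+C_\kappa\|\bu_d-\bR\|_{L^2(\partial\Omega\cap B(y,r_0/50))}
\end{equation}
for all rigid $\bR$ and all $y\in\partial\Omega$. Otherwise take $\bR_k,y_k$ violating it with constant $k$, and let $y_k$ converge. A bounded subsequence of $\bR_k$ has a nonzero limit point equal to $\bu_d$ on a patch, contrary to (H). If $\|\bR_k\|\to\infty$, then $\bR_k/\|\bR_k\|$ has a nonzero limit point vanishing on a patch. This is impossible, because the zero set of a nonzero rigid motion has dimension at most $d-2$.

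Let $\Omega'=\{x\in\Omega:\dist(x,\partial\Omega)>2r_0\}$, and decompose $\{\phi_n<s\}$ as in Lemma~\ref{lem:korn}. Only pieces $G_i$ with $r_i\ge r_0$ have closures that meet $\Omega'$, and there are at most $C(r_0)$ of them. On each of them, combine \eqref{eq:local} with \eqref{eq:nonrigid}, recalling that $\bu_n=\bu_d$ on $S_i\subset\partial G_i$. This yields
\[
\int_{\Omega'\cap\{\phi_n<s\}}|\bu_n|^2+\int_{\Omega'\cap\{\phi_n=s\}}|\bu_n|^2\le C(r_0)\kappa^2+C(r_0,\kappa)\int_{\{\phi_n<s\}}|\E(\bu_n)|^2 .
\]
The average of the last integral over $s$ is at most $\J(\phi_n)/(2\mu)$. Letting $n\to\infty$ and then $\kappa\to0$, we find
\begin{equation}\label{eq:rest}
\int_{\Omega'}\big(1-\Hh_{\varepsilon_n}(\phi_n)+\delta_{\varepsilon_n}(\phi_n)\big)|\bu_n|^2\dx\to0\qquad\text{for every }r_0>0.
\end{equation}

\emph{Step 2: the limit is harmonic.} Test \eqref{eq:state} with a divergence-free $\bv\in C_c^\infty(\Omega)^d$. The viscous term is $O(\J(\phi_n)^{1/2})$. The BJS term tends to zero by \eqref{eq:apriori} and \eqref{eq:rest}. By \eqref{eq:rest}, the Darcy term tends to $(\mu/K)\int_\Omega\bu\cdot\bv$. Hence $\bu$ is curl-free in all of $\Omega$. Being divergence-free as well, it is harmonic.

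\emph{Step 3: the limit vanishes.} For large $n$, the volume constraint gives $|\{\phi_n<\varepsilon_n\}|\ge V_0/2$. This set therefore contains a point at distance at least $2r_*$ from $\partial\Omega$, where $r_*>0$ is independent of $n$. By \eqref{eq:lions}, $\phi_n(y_n)<\varepsilon_n-2r_*$ for some $y_n\in\partial\Omega$. Thus $\phi_n<-\varepsilon_n$ in $\Omega\cap B(y_n,r_*)$ for large $n$. Along a subsequence $y_n\to y$, and \eqref{eq:rest} gives $\bu=0$ in $\Omega\cap B(y,r_*/2)$. By analyticity $\bu=0$ in $\Omega$, which contradicts $\bu_d\cdot\bn\not\equiv0$.
\end{proof}

\section{Construction of signed-distance designs}\label{sec:sd}

\subsection{Shielding the fluid}

Signed-distance functions escape the lower bound because they can enclose the fluid in a shell of high friction.

\begin{proof}[Proof of Theorem~\ref{thm:checker}]
Let $O$ be a finite union of open cubes with disjoint closures in $\Omega$, with $|O|>V_0$. Let $O_t$ be obtained by shrinking each cube about its center by the factor $t$. Choose $t_0<t_1<1$ with $|O\setminus O_{t_1}|<V_0<|O_{t_0}|$, and put $W=O\setminus\overline{O_{t_1}}$ and $D=\Omega\setminus\overline O$.

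Color the cells of the grid $\varepsilon\mathbb Z^d$ as a checkerboard. Let the fluid region be the union of $O_t$ and the black cells contained in $W$, and let $\phi$ be its signed-distance function. For small $\varepsilon$ and $\eta$, the intermediate value theorem gives $t\in(0,t_0)$ with $\phi\in\A_{\rm sd}$. Write $\bu=\bu(\phi)$.

There are fields $\bw\in\X$ that vanish near $\overline O$: extend $\bu_d$ to the complement of slightly larger cubes, with zero data on the cubes. For each such field, minimality of $\bu$ gives
\begin{equation}\label{eq:competitor}
\limsup_{\varepsilon,\eta\to0}a(\phi;\bu,\bu)\le\frac\mu K\int_D|\bw|^2\dx .
\end{equation}
Outside $O_{t_1}$ we have $\phi\ge-\varepsilon/2$, hence $\Hh_p\ge c$. Any sequence $(\varepsilon,\eta)\to0$ thus has a subsequence along which $\bu\rightharpoonup\bu_*$ in $L^2(\Omega\setminus\overline{O_{t_1}})^d$.

Let $T$ be a cell that lies in $W$ together with its neighbors. On $T$ we have $|\phi|=\dist(\cdot,\partial T)\le\varepsilon/2$, so $\Hh_f\ge c$ and $\delta_\varepsilon(\phi)\ge1/(2\varepsilon)$. A rigid motion with $\bP_\tau(\phi)\bR=0$ on $T$ is parallel to every coordinate axis, hence zero. Korn's inequality, compactness, and scaling give
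\[
\int_T|\bu|^2\le C\varepsilon^2\int_T|\E(\bu)|^2+C\int_T|\bP_\tau(\phi)\bu|^2 .
\]
The sum over these cells is at most $C\varepsilon\,a(\phi;\bu,\bu)$. So $\bu_*=0$ in $W$.

Consequently $\bu_*|_D$ is divergence-free, with normal trace $\bu_d\cdot\bn$ on $\partial\Omega$ and zero on $\partial O$. It is therefore an $L^2(D)$ limit of fields $\bw$ as above. On each compact subset of $D$ we eventually have $\Hh_p=1$. By \eqref{eq:competitor} and weak lower semicontinuity,
\[
\limsup a(\phi;\bu,\bu)\le\frac\mu K\int_D|\bu_*|^2\le\liminf\frac\mu K\int_\Omega\Hh_p(\phi)|\bu|^2 .
\]
The two remaining terms of $a(\phi;\bu,\bu)$ are nonnegative, so they tend to zero. One of them is $\J(\phi)$.
\end{proof}

\subsection{Prescribing the direction of the flow}

In this subsection $\eta$ is fixed. A \emph{polyhedral phase} is a finite union $A$ of disjoint compact convex $d$-dimensional polytopes in $\Omega$, with $|A|=V_\eta$. Its sharp-interface form is
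\[
a_A(\bu,\bv)=\int_\Omega\Big(2\mu h_A\E(\bu):\E(\bv)+\frac\mu K(1+\eta-h_A)\bu\cdot\bv\Big)\dx+\beta\int_{\partial A}\bP_{\bn}\bu\cdot\bv .
\]
For $\bw\in\X$, define the closed subspace
\[
\N(\bw)=\{\bz\in\V:\ \bz(x)\in\R\,\bw(x)\text{ for a.e. }x\in\Omega\}.
\]
A thin disc placed across the flow resists only transverse motion and has almost no volume. Many such discs force the state to be parallel to $\bw$.

\begin{lemma}[Prescribed direction]\label{lem:direction}
Let $A$ be a polyhedral phase and $\bw\in\X$. Let $\bz\in\N(\bw)$ be the unique solution of
\begin{equation}\label{eq:constrained}
a_A(\bw+\bz,\bv)=\int_\Omega\bff\cdot\bv\dx\qquad\forall\bv\in\N(\bw).
\end{equation}
Then $(A,\bw+\bz)$ is attainable.
\end{lemma}

\begin{proof}
All forms below dominate $2\mu\eta\|\E(\bv)\|_{L^2}^2$, so they are uniformly coercive on $\V$. Each has a state in $\X$, defined as in \eqref{eq:state}. If $b$ and $b'$ have states $\bu$ and $\bu'$, then $b'(\bu'-\bu,\bv)=(b-b')(\bu,\bv)$ for $\bv\in\V$. Hence
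\begin{equation}\label{eq:strang}
\|\bu'-\bu\|_{H^1}\le C\|(b-b')(\bu,\cdot)\|_{\V'} .
\end{equation}
We show that $(A,\bu)$ is attainable for the states $\bu$ of successively more general forms.

\emph{Step 1: finitely many discs.} Let $\Sigma\subset\Omega\setminus\partial A$ be a finite union of disjoint closed flat discs of dimension $d-1$. Consider the form
\[
a_A(\bu,\bv)+2\beta\int_\Sigma\bP_{\bn}\bu\cdot\bv .
\]
Dilate one polytope $A_1$ of $A$ by the factor $1+t$ about an interior point, and reverse the phase in the $\varepsilon$-neighborhood of $\Sigma$. Let $\phi_\varepsilon$ be the signed-distance function of the resulting fluid region. Its diffuse volume is continuous in $t$ and equals
\[
V_0+(1-\eta)\big((1+t)^d-1\big)|A_1|+O(\varepsilon).
\]
So $\phi_\varepsilon\in\A_{\rm sd}$ for some $t=O(\varepsilon)$, and then $\Hh_f(\phi_\varepsilon)\to h_A$ almost everywhere.

For $|s|<\varepsilon$, the set $\{\phi_\varepsilon=s\}$ consists of a fixed number of boundaries of convex bodies. They approach the faces of $A$ and both sides of each disc, and their rounded parts have area $O(\varepsilon)$. By the coarea formula, for smooth $\bu$ and $\bv$,
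\begin{equation}\label{eq:sheets}
\int_\Omega\delta_\varepsilon(\phi_\varepsilon)\bP_\tau(\phi_\varepsilon)\bu\cdot\bv\dx\to\int_{\partial A}\bP_{\bn}\bu\cdot\bv+2\int_\Sigma\bP_{\bn}\bu\cdot\bv .
\end{equation}
Almost every line parallel to a coordinate axis meets the boundary $S$ of a convex body at most twice. Integration along these lines gives $\int_S|\bv|^2\le C\|\bv\|_{L^2}\|\bv\|_{H^1}$, uniformly for $S$ in a fixed compact subset of $\Omega$. The unit ball of $H^1$ is precompact in $L^2$, so \eqref{eq:sheets} holds uniformly for $\bu,\bv$ in that ball. The bulk terms in \eqref{eq:strang} tend to zero by dominated convergence. Thus the states converge in $H^1$.

\emph{Step 2: piecewise constant drag.} Consider the form
\begin{equation}\label{eq:drag}
a_A(\bu,\bv)+\int_\Omega\bM\bu\cdot\bv\dx
\end{equation}
with $\bM=\sum_j\lambda_j\mathbf 1_{Q_j}\bP_{\be_j}$. Here $\lambda_j>0$, $|\be_j|=1$, and the $Q_j$ are finitely many disjoint closed cubes in $\Omega\setminus\partial A$. Divide $Q_j$ into cubes $T$ of small side $\ell$. At the center of $T$ place a disc $\Sigma_T$ with normal $\be_j$ and area $\lambda_j\ell^d/(2\beta)$. Its radius is $o(\ell)$, so it fits inside $T$. If $\bv_T$ is the mean of $\bv$ on $T$, the scaled trace and Poincar\'e inequalities give
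\[
\int_{\Sigma_T}|\bv-\bv_T|^2+\int_T|\bv-\bv_T|^2\le C\ell\int_T|\nabla\bv|^2 .
\]
The forms $2\beta\int_{\Sigma_T}\bP_{\be_j}\bu\cdot\bv$ and $\int_T\bM\bu\cdot\bv$ agree on constants. Their sums over $T$ therefore differ by at most $C\ell^{1/2}\|\bu\|_{H^1}\|\bv\|_{H^1}$. Now use Step 1, \eqref{eq:strang}, and closedness of the set of attainable pairs.

\emph{Step 3: transverse drag.} Put $\bM_0=\bP_{\bw/|\bw|}$ where $\bw\ne0$, and $\bM_0=\bI$ elsewhere. For $\Lambda>0$, the field $\Lambda\bM_0$ is a weak-$*$ limit in $L^\infty$ of fields from Step 2. On $\{\bw\ne0\}$ this follows from approximation by step functions. On $\{\bw=0\}$ one alternates finely between the coordinate directions, whose projections sum to $(d-1)\bI$. Weak-$*$ convergence of $\bM$ gives weak convergence of $\bM\bu$ in $L^2$, hence strong convergence in $\V'$. So $(A,\bw+\bz_\Lambda)$ is attainable, where $\bw+\bz_\Lambda$ is the state of \eqref{eq:drag} with $\bM=\Lambda\bM_0$.

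\emph{Step 4: $\Lambda\to\infty$.} Since $\bM_0\bw=0$,
\[
a_A(\bz_\Lambda,\bv)+\Lambda\int_\Omega\bM_0\bz_\Lambda\cdot\bv=\int_\Omega\bff\cdot\bv-a_A(\bw,\bv)\qquad\forall\bv\in\V.
\]
The choice $\bv=\bz_\Lambda$ shows that $\bz_\Lambda$ is bounded and that $\bM_0\bz_\Lambda\to0$ in $L^2$. Every weak limit thus lies in $\N(\bw)$ and solves \eqref{eq:constrained}, so it equals $\bz$. The same choice gives $\limsup a_A(\bz_\Lambda,\bz_\Lambda)\le a_A(\bz,\bz)$. The convergence is therefore strong, and the lemma follows.
\end{proof}

\section{The optimal value in three dimensions}\label{sec:space}

\subsection{Perturbations that admit few parallel flows}

It remains to remove the correction $\bz$ in Lemma~\ref{lem:direction}. Such a correction has the form $\varrho\bw$, where $\varrho$ is constant along streamlines. We perturb $\bw$ so that streamlines separate around thin stagnant rods and rejoin with a small relative shift. An $H^1$ function $\varrho$ must be invariant under this shift. Below, $\be_1,\be_2,\be_3$ denote the coordinate vectors.

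\begin{lemma}[Local perturbation]\label{lem:cube}
Let $Q=(-1,1)^3$. There are divergence-free fields $\mathbf g_n\in C_c^\infty(Q)^3$ with $\mathbf g_n\to0$ in $H^1$ and the following property. Suppose that, along a subsequence, divergence-free fields $\bz_n$ converge weakly in $H^1(Q)^3$ to $\bz$, and $\bz_n\in\R(\be_1+\mathbf g_n)$ almost everywhere. Then $\bz$ is a constant multiple of $\be_1$.
\end{lemma}

\begin{proof}
\emph{One rod.} Fix $n\ge2$, put $r=2^{-n-2}$, and write $x'=(x_1,x_2)$. Let $k$ be smooth and nondecreasing, with $k=0$ on $(-\infty,0]$ and $\{k=1\}=[1,\infty)$. For $L>1$ set
\[
\chi(x')=k\big(L^{-1}\log(r/|x'|)\big),\qquad\psi(x')=x_2(1-\chi(x')).
\]
Then $\chi=0$ for $|x'|\ge r$, and $\chi=1$ exactly for $|x'|\le r':=re^{-L}$. The Hessian of $x_2\chi$ vanishes outside the annulus $r'<|x'|<r$ and is at most $C/(L|x'|)$ inside it. Hence $\|x_2\chi\|_{H^2(\R^2)}^2\le C/L$. Since $x_2\partial_2\chi\le0$, we also have $\partial_2\psi\ge1-\chi>0$ wherever $\psi\ne0$.

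Choose three cutoffs:
\begin{itemize}
\item $\gamma\in C_c^\infty(-r'/2,r'/2)$ with $\gamma\ge0$ and $\int\gamma=1$;
\item $\zeta\in C_c^\infty(-1,1)$ with $\zeta=1$ on $[-1+r,1-r]$;
\item $\zeta_0\in C_c^\infty(-r,r)$ with $\zeta_0=1$ near $0$.
\end{itemize}
Put $G(t)=\max(t,0)\zeta_0(t)$. The function $\gamma(x_1)G(\psi)$ is smooth, because $G(\psi)=\mathbf 1_{\{x_2>0\}}\psi\,\zeta_0(\psi)$ and $\psi$ vanishes near $\operatorname{supp}\gamma\times\{0\}$. For $0<s_n<r$ define
\[
\mathbf g=\curl\Big[\zeta(x_3)\big(-s_n\gamma(x_1)G(\psi),\ 0,\ -x_2\chi\big)\Big].
\]
This field is smooth and has compact support in $[-r,r]^2\times(-1,1)$. Taking first $L$ large and then $s_n$ small, we arrange that $\|\mathbf g\|_{H^1}\le4^{-n}$. For $|x_3|<1-r$,
\[
\be_1+\mathbf g=\big(\partial_2\psi,\ -\partial_1\psi,\ s_n\gamma(x_1)G'(\psi)\partial_2\psi\big).
\]
Along a streamline $\psi$ is constant. If this constant $c$ is nonzero, the streamline passes the rod in finite time, with $\mathrm dx_3/\mathrm dx_1=s_n\gamma(x_1)G'(c)$. For small $c\ne0$ and $|t|<1-2r$, the passage therefore acts on $(x_2,x_3)$ by
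\begin{equation}\label{eq:passage}
(c,t)\mapsto\big(c,\ t+s_n\mathbf 1_{\{c>0\}}\big).
\end{equation}

\emph{Two rows of rods.} Let $Y_n=2^{-n}\mathbb Z\cap(-1,1)$. Place a translate of $\mathbf g$ with axis $\{x_1=-\frac12,\ x_2=y\}$ for each $y\in Y_n$. Place a second row at $x_1=\frac12$, with the second and third coordinates and components exchanged. The supports are disjoint. Their sum $\mathbf g_n$ satisfies $\|\mathbf g_n\|_{H^1}\le2^{2-n}$.

Let $\bz_n$ be as in the statement and put $\bb_n=\be_1+\mathbf g_n$. On the open set $\{\bb_n\ne0\}$ we have $\bz_n=\varrho_n\bb_n$, with $\varrho_n\in H^1_{\rm loc}$ and $\bb_n\cdot\nabla\varrho_n=0$. So $\varrho_n$ is constant along almost every streamline. In the slabs $x_1<-\frac34$ and $|x_1|<\frac14$ it reduces to functions $\varrho_n^-$ and $\varrho_n^0$ of $(x_2,x_3)$, both in $H^1((-1,1)^2)$. For $y\in Y_n$, \eqref{eq:passage} gives
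\[
\varrho_n^0\big(y+c,\ t+s_n\mathbf 1_{\{c>0\}}\big)=\varrho_n^-(y+c,t)
\]
for almost all small $c$ and $|t|<1-2r$. An $H^1$ function has the same trace on both sides of a line. Letting $c\to0$ from each side, we obtain
\begin{equation}\label{eq:periodic}
\varrho_n^0(y,t+s_n)=\varrho_n^0(y,t)\qquad\text{for a.e. }|t|<1-2r .
\end{equation}

\emph{The limit.} The field $\bz$ is divergence-free and parallel to $\be_1$. Thus $\bz=\varrho(x_2,x_3)\be_1$, and $\varrho_n^0\rightharpoonup\varrho$ in $H^1$. Fix a dyadic $y$ and $\varphi\in C_c^\infty(-1,1)$. By \eqref{eq:periodic} and weak convergence of the traces,
\[
0=\int\varrho_n^0(y,t)\frac{\varphi(t)-\varphi(t-s_n)}{s_n}\,\mathrm dt\to\int\varrho(y,t)\varphi'(t)\,\mathrm dt .
\]
The map $y\mapsto\varrho(y,\cdot)$ is continuous into $L^2$, so $\partial_3\varrho=0$. The second row gives $\partial_2\varrho=0$ in the same way, with the middle slab now upstream of the rods.
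\end{proof}

\begin{lemma}[Regular flows]\label{lem:regular}
Let $d=3$. The fields in $\X$ that are smooth in $\Omega$ and have only isolated zeros there are dense in $\X$.
\end{lemma}

\begin{proof}
The unforced Stokes flow with datum $\bu_d$ is smooth in $\Omega$. Adding compactly supported fields shows that $\X\cap C^\infty(\Omega)^3$ is dense.

Take a Whitney covering of $\Omega$ by balls $B$ whose doubles lie in $\Omega$, are locally finite, and split into finitely many families of disjoint balls. Let $\zeta_B\in C_c^\infty(2B)$ equal $1$ on $B$. For each family and each $i$, form the sum $\sum_B\lambda_B\curl(\frac12\zeta_B\be_i\times x)$, with $\lambda_B>0$ so small that it converges in $H^1$. This sum equals $\lambda_B\be_i$ on $B$. We obtain finitely many smooth fields $\bv_j\in\V$ that span $\R^3$ at every point of $\Omega$. For smooth $\bu\in\X$, the parametric transversality theorem shows that $0$ is a regular value of $\bu+\sum_jt_j\bv_j$ for almost every $(t_j)$.
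\end{proof}

\subsection{Proof of Theorem~\ref{thm:space}}

\begin{proof}[Proof of (a)]
By closedness we may assume that $A$ is a polyhedral phase and that $\bu$ is as in Lemma~\ref{lem:regular}. Then $\Omega_0=\{\bu\ne0\}$ is open, connected, and of full measure.

Near any point of $\Omega_0$, parametrize a transversal surface by $\sigma(x_2,x_3)$. After a change of one parameter, $\det(\bu\circ\sigma,\partial_2\sigma,\partial_3\sigma)=1$. Flowing along $\bu$ for time $x_1$ gives a smooth volume-preserving chart $\Phi$ with $\partial_1\Phi=\bu\circ\Phi$. The push-forward $\Phi_*\bv=(D\Phi\,\bv)\circ\Phi^{-1}$ preserves zero divergence, parallelism, and local $H^1$ convergence.

Cover $\Omega_0$ by countably many balls, each compactly contained in the image of a chart. Remove from each ball the closures of the earlier ones, and divide the preimage of the remainder into dyadic cubes. This gives disjoint open boxes $\Phi_k(Q_k)$ that cover almost all of $\Omega$. Let $\mathbf g_{n,k}$ be the field of Lemma~\ref{lem:cube} rescaled to $Q_k$, and put
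\[
\bw_n=\bu+\sum_{k\le k(n)}(\Phi_k)_*\mathbf g_{n,k}\in\X .
\]
We let $k(n)\to\infty$ so slowly that $\bw_n\to\bu$ in $H^1$.

Let $\bz_n\in\N(\bw_n)$ be given by Lemma~\ref{lem:direction}. Then
\begin{equation}\label{eq:zn}
a_A(\bz_n,\bz_n)=\int_\Omega\bff\cdot\bz_n\dx-a_A(\bw_n,\bz_n),
\end{equation}
so $\bz_n$ is bounded in $\V$. Let $\bz$ be a weak limit point. By Lemma~\ref{lem:cube}, $\bz$ is a constant multiple of $\bu$ in every box. The function $\bz\cdot\bu/|\bu|^2\in H^1_{\rm loc}(\Omega_0)$ therefore has zero gradient almost everywhere, and $\bz=c\bu$ with a single constant $c$. Taking traces gives $c\bu_d=0$, so $\bz=0$.

Thus $\bz_n\rightharpoonup0$, and \eqref{eq:zn} shows that $\bz_n\to0$ strongly. The attainable pairs $(A,\bw_n+\bz_n)$ converge to $(A,\bu)$.
\end{proof}

\begin{proof}[Proof of (b)]
Put $I(h,\bu)=\int_\Omega2\mu h|\E(\bu)|^2$ for $\bu\in\X$ and measurable $h$ with $\eta\le h\le1$ and $\int_\Omega h=V_0$. For fixed $\bu$, the minimum over $h$ is attained at $h_A$, where $A$ is a set of measure $V_\eta$ on which $|\E(\bu)|$ is smallest. So the right side of \eqref{eq:space} equals $\inf I$, and $\inf I\le m_{\rm all}\le m_{\rm sd}$. Part (a) and \eqref{eq:attain} give $\limsup_{\varepsilon\to0}m_{\rm sd}\le\inf I$. This proves \eqref{eq:space}.

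As in Section~\ref{sec:sd}, choose $\bw\in\X$ vanishing on a set $O$ with $|O|>V_0$. Taking $A\subset O$ gives $\inf I\le2\mu\eta\|\E(\bw)\|_{L^2}^2$.
\end{proof}

\begin{proof}[Proof of (c)]
Suppose $\phi$ is a minimizer. By (b), the pair $(h,\bu)=(\Hh_f(\phi),\bu(\phi))$ minimizes $I$. Since $h$ is continuous and $\eta|\Omega|<V_0<|\Omega|$, the band $B=\{\eta<h<1\}$ is open and nonempty.

Let $k$ be bounded, with mean zero and compact support in $B$. For small $t$ of either sign, $h+tk$ is admissible. As $I$ is linear in $h$, the pair $(h+tk,\bu)$ is also a minimizer. Varying the velocity gives
\[
\int_\Omega h\,\E(\bu):\E(\bv)=\int_\Omega k\,\E(\bu):\E(\bv)=0\qquad\forall\bv\in\V .
\]
Hence $\E(\bu):\E(\bv)$ is almost everywhere constant on $B$. The constant is zero if $\bv$ is supported in a small ball of $B$. Near the center of that ball, $\E(\bv)$ can be any constant traceless symmetric matrix. So $\E(\bu)=0$ on $B$.

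It follows that $\E(\bu)=0$ almost everywhere on $\{h=1\}$ too, since otherwise we could reduce $I$ by lowering $h$ there and raising it in $B$. Thus $h\E(\bu)=\eta\E(\bu)$, and $\bu$ solves the unforced Stokes system with constant viscosity. It is analytic, so $\E(\bu)=0$ throughout $\Omega$. This contradicts the assumption on $\bu_d$.
\end{proof}

\section{The optimal value in the plane}\label{sec:plane}

\subsection{Upper bound}

In the plane, parallel corrections live on closed streamlines. A small perturbation of a flow without eddies may have closed streamlines, but the flow on them is slow.

\begin{lemma}[Support of a parallel flow]\label{lem:support}
Let $\Omega\subset\R^2$ be simply connected, $\nabla^\perp\psi\in\X_0$, and $\bw=\nabla^\perp\tilde\psi\in\X$. Put $\kappa=\|\tilde\psi-\psi\|_{L^\infty}$. Every $\bz\in\N(\bw)$ satisfies
\[
\int_{\{\bz\ne0\}}|\bw|^2\dx\le2\kappa\|\Delta\tilde\psi\|_{L^1(\Omega)} .
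\]
\end{lemma}

\begin{proof}
Write $\bz=\nabla^\perp\xi$ with $\xi\in H_0^2(\Omega)$. Fix $t>0$, and let $\omega\Subset\Omega$ be a component of $\{|\xi|>t\}$. The function $\xi_\omega=(|\xi|-t)\mathbf 1_\omega$ lies in $H^1(\R^2)$, and its gradient is parallel to $\nabla\tilde\psi$. So $\min(j\xi_\omega,1)\nabla\tilde\psi$ is curl-free in $\R^2$. Letting $j\to\infty$, we get $\mathbf 1_\omega\nabla\tilde\psi=\nabla\chi$ for some continuous $\chi\in W^{1,4}_{\rm loc}(\R^2)$.

Let $W$ be the unbounded component of $\R^2\setminus\overline\omega$. Then $\chi$ is constant on $\overline W$, and $\tilde\psi-\chi$ is constant on $\overline\omega$. Hence $\tilde\psi$ is constant on $\partial W$. Let $\hat\omega$ be the component of $\R^2\setminus\overline W$ that contains $\omega$. It is a simply connected domain with $\partial\hat\omega\subset\partial W$. Since $\R^2\setminus\Omega$ is connected, $\hat\omega\Subset\Omega$.

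Take finitely many components $\omega$, and keep the sets $\hat\omega$ that are maximal under inclusion. Two bounded simply connected domains with disjoint boundaries are nested or disjoint. So if two of the remaining sets meet, their boundaries meet, and the corresponding constants agree. Therefore $\tilde\psi$ equals a constant $c_O$ on the boundary of each component $O$ of their union.

The maximum and minimum principles for $\psi$ give $|\tilde\psi-c_O|\le2\kappa$ in $O$. As $(\tilde\psi-c_O)\mathbf 1_O\in H_0^1(\Omega)$,
\[
\int_O|\nabla\tilde\psi|^2=-\int_O(\tilde\psi-c_O)\Delta\tilde\psi\le2\kappa\int_O|\Delta\tilde\psi| .
\]
Sum over $O$, exhaust the components $\omega$, and let $t\to0$. This bounds the integral of $|\bw|^2$ over $\{\xi\ne0\}$. Finally, $\bz=0$ almost everywhere on $\{\xi=0\}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:plane}]
Fix $\eta$ and a competitor $(\bu,\rho)$ in \eqref{eq:m}, with $\bu=\nabla^\perp\psi$. Choose $\rho_\eta$ such that $\max(\rho,\eta)\le\rho_\eta\le1$ and $\int_\Omega\rho_\eta=(1+\eta)|\Omega|-V_0$. Put
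\[
\theta=\frac{1-\rho_\eta}{1-\eta}\in[0,1],\qquad\nu(\theta)=\Big(\theta+\frac{1-\theta}\eta\Big)^{-1}=\frac\eta{\rho_\eta}.
\]
Then $\int_\Omega\theta=V_\eta$. It suffices to bound $\limsup_{\varepsilon\to0}m_{\rm sd}$ by $\int_\Omega2\mu\nu(\theta)|\E(\bu)|^2$.

\emph{Laminates.} Every traceless symmetric $2\times2$ matrix has the form $\lambda\operatorname{sym}(\be^\perp\otimes\be)$ with $|\be|=1$. Approximate $\theta$ and $\E(\bu)$ by step functions, and fill the steps with suitably rotated squares. For any $\sigma>0$ this gives finitely many disjoint closed squares $Q\subset\Omega$, numbers $\theta_Q\in(0,1)$, and matrices $E_Q=\lambda_Q\operatorname{sym}(\be_Q^\perp\otimes\be_Q)$, with $\be_Q$ along a side of $Q$, such that
\[
\sum_Q\theta_Q|Q|=V_\eta,\qquad\Big\|\E(\bu)-\sum_QE_Q\mathbf 1_Q\Big\|_{L^2}\le\sigma,\qquad
\sum_Q\nu(\theta_Q)|E_Q|^2|Q|\le\int_\Omega\nu(\theta)|\E(\bu)|^2+\sigma .
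\]
Let $\ell_Q$ be the side of $Q$, and let $t_Q\in[0,1]$ be the affine coordinate on $Q$ in the direction $\be_Q$. Let $k_Q$ be the $1$-periodic function equal to $1$ on $[0,\theta_Q]$ and to $\eta$ on $(\theta_Q,1)$. Let $A_n$ be the polyhedral phase, with $n$ rectangles in each square, for which $h_{A_n}=k_Q(nt_Q)$ almost everywhere in $Q$.

The function $\nu(\theta_Q)/k_Q-1$ has mean zero, so it equals $\Theta_Q''$ for a periodic $\Theta_Q\in C^{1,1}$. With cutoffs $\zeta_Q$ supported in the interior of $Q$, define
\[
\psi_n=\psi+\sum_Q\lambda_Q\ell_Q^2n^{-2}\zeta_Q\Theta_Q(nt_Q),\qquad\bw_n=\nabla^\perp\psi_n\in\X .
\]
On $Q$ we have $\E(\bw_n)=\E(\bu)+\zeta_Q(\nu(\theta_Q)/h_{A_n}-1)E_Q+O(1/n)$, and the mean of $1/h_{A_n}$ is $1/\nu(\theta_Q)$. If each $\zeta_Q$ is close enough to $1$ in $L^2(Q)$, it follows that
\begin{equation}\label{eq:laminate}
\limsup_{n\to\infty}\int_\Omega h_{A_n}|\E(\bw_n)|^2\le\int_\Omega\nu(\theta)|\E(\bu)|^2+C_0\sigma ,
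\end{equation}
with $C_0$ independent of $\sigma\le1$.

\emph{The friction of the laminates.} From now on $C$ may depend on $\sigma$ but not on $n$. Let $\bz_n\in\N(\bw_n)$ be given by Lemma~\ref{lem:direction} for the phase $A_n$. Since $\|\psi_n-\psi\|_{L^\infty}\le Cn^{-2}$ and $\|\psi_n\|_{H^2}\le C$, Lemma~\ref{lem:support} gives
\begin{equation}\label{eq:slow}
\int_{\{\bz_n\ne0\}}|\bw_n|^2\le Cn^{-2}.
\end{equation}
Put $g_n=|\bw_n|\min(|\bw_n|,2|\bz_n|)\in W^{1,1}(\Omega)$. For every orthogonal projection $\bP$, including the identity,
\[
|\bP\bw_n|^2-|\bP(\bw_n+\bz_n)|^2\le g_n .
\]
Both $g_n$ and $\nabla g_n$ vanish almost everywhere on $\{\bz_n=0\}$. Elsewhere $g_n\le|\bw_n|^2$ and $|\nabla g_n|\le2|\bw_n|(|\nabla\bw_n|+|\nabla\bz_n|)$. The trace inequality on rectangles of width at least $c/n$, together with \eqref{eq:slow}, yields
\[
\int_\Omega g_n+\int_{\partial A_n}g_n\le C\int_\Omega\big(ng_n+|\nabla g_n|\big)\le\frac Cn\big(1+\|\bz_n\|_{H^1}\big).
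\]
As $\bff=0$, equation \eqref{eq:constrained} implies $a_{A_n}(\bw_n+\bz_n,\bw_n+\bz_n)\le a_{A_n}(\bw_n,\bw_n)$. Therefore
\[
\int_\Omega h_{A_n}|\E(\bw_n+\bz_n)|^2\le\int_\Omega h_{A_n}|\E(\bw_n)|^2+\frac Cn\big(1+\|\bz_n\|_{H^1}\big).
\]
By Korn's inequality $\bz_n$ is bounded in $H^1$, so the last term tends to zero. Apply \eqref{eq:attain} to $(A_n,\bw_n+\bz_n)$, use \eqref{eq:laminate}, and let $\sigma\to0$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[End of the proof of Theorem~\ref{thm:plane}]
The upper bound gives $m_{\rm all}(\eta)\le\eta\mathfrak m$. Conversely, let $\eta_n\to0$ and $\phi_n\in\A_{\rm all}$, with $\J(\phi_n)/\eta_n\to L<\infty$. We must show that $\mathfrak m\le L$.

Since $\Hh_f\ge\eta_n$, the states $\bu_n=\nabla^\perp\psi_n$ are bounded in $H^1$. Put $\rho_n=\Hh_p(\phi_n)$. After normalization and extraction, $\bu_n\rightharpoonup\bu=\nabla^\perp\psi$ in $H^1$, $\psi_n\to\psi$ uniformly, and $\rho_n\to\rho$ weakly-$*$ in $L^\infty$. Then $0\le\rho\le1$ and $\int_\Omega\rho=|\Omega|-V_0$. The weights satisfy $\Hh_f\Hh_p\ge\eta_n$, and $(E,\rho)\mapsto|E|^2/\rho$ is convex and lower semicontinuous. Hence
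\begin{equation}\label{eq:lsc}
\int_\Omega\frac{2\mu|\E(\bu)|^2}\rho\le\liminf_{n\to\infty}\int_\Omega\frac{2\mu|\E(\bu_n)|^2}{\rho_n}\le L .
\end{equation}
It remains to show that $\bu$ has no eddy. We treat components of $\{\psi<c\}$; the other sign is handled in the same way.

\emph{Every eddy rotates rigidly.} Let $\omega\Subset\Omega$ be such a component. For $t>0$, put $G(s)=-\max(c-t-s,0)^3$, so that $G'\ge0$. For large $n$, $G(\psi_n)$ vanishes near $\partial\omega$. Thus
\[
\bv_n=\nabla^\perp\big(\mathbf 1_\omega G(\psi_n)\big)=\mathbf 1_\omega G'(\psi_n)\bu_n
\]
belongs to $\V$, and it is bounded there because $H^1\subset L^4$. Test \eqref{eq:state} with $\bv_n$. The BJS term is nonnegative, so
\[
\frac\mu K\int_\omega\rho_nG'(\psi_n)|\bu_n|^2\le C\J(\phi_n)^{1/2}\to0 .
\]
As $t$ is arbitrary, $\rho\bu=0$ almost everywhere in $\omega$. Now $\E(\bu)=0$ almost everywhere on $\{\bu=0\}$, and also on $\{\rho=0\}$ by \eqref{eq:lsc}. So $\bu$ is rigid in $\omega$. Since $\psi<c$ in $\omega$ and $\psi=c$ on $\partial\omega$, the set $\omega$ is a disc with some center $x_0$. On it $\psi=q$, where $q(x)=q_0+q_1|x-x_0|^2$ and $q_1>0$.

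\emph{There is no rigid eddy.} The eddies of this sign that contain $x_0$ are nested. Their union is a disc $B\subset\Omega$ centered at $x_0$, on which $\psi=q$. Extend $\psi$ to $H^2(\R^2)$. For $y\in\partial B$ and small $t$, the function $\psi-q$ vanishes on a fixed fraction of $B(y,t)$. The Poincar\'e and Sobolev inequalities give, uniformly in $y$,
\begin{equation}\label{eq:contact}
\sup_{B(y,t)}|\psi-q|+\|\nabla(\psi-q)\|_{L^2(B(y,t))}\le Ct\|\nabla^2(\psi-q)\|_{L^2(B(y,t))}=o(t).
\end{equation}
On every slightly larger concentric circle, $\psi$ therefore exceeds its value on $\partial B$. If $\overline B\subset\Omega$, this produces an eddy larger than $B$, which is impossible. So there is a point $y\in\partial B\cap\partial\Omega$.

Put $\mathbf U=\nabla^\perp q(y)$, a nonzero vector orthogonal to $y-x_0$. By \eqref{eq:contact} and the scaled trace inequality, $\int_{\partial\Omega\cap B(y,t)}|\bu_d-\mathbf U|=o(t)$. The tangential component of $\bu_d$ vanishes, so integration along $\partial\Omega$ gives
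\[
\mathbf U\cdot(y'-y)=o(|y'-y|)\qquad\text{as }y'\to y,\ y'\in\partial\Omega .
\]
Both branches of $\partial\Omega$ at $y$ are thus tangent to the line through $x_0$ and $y$. They avoid $B$, so both leave $y$ in the direction $y-x_0$. A Lipschitz graph cannot do this. Hence $\bu\in\X_0$, and \eqref{eq:lsc} gives $\mathfrak m\le L$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The channel benchmarks}

The four viscous-energy problems in \cite[Section 5.2]{ZLZ} are posed in boxes, with no-slip walls and normal, non-affine polynomial profiles on the ports. They satisfy (H). Each of the three planar problems admits a flow without eddies.
\begin{itemize}
\item For the two-channel problem, take $\psi=g(x_2)$, where $g'$ is the inlet profile extended by zero.
\item For the L-shaped channel, take $\psi=g(|x|)$, with $g$ defined in the same way.
\item For the diffuser, take $\psi=(1-\zeta(x_1))g_{\rm in}(x_2)+\zeta(x_1)g_{\rm out}(x_2)$. Here $g_{\rm in}$ and $g_{\rm out}$ are the primitives of the two profiles that vanish at $0$. The smooth function $0\le\zeta\le1$ equals $0$ near the inlet and $1$ near the outlet.
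\end{itemize}
These stream functions are monotone along vertical lines or along rays from the origin, which excludes eddies. So Corollary~\ref{cor} applies to all four geometries.

For the two-channel problem the upper bound is explicit. Here $\mu=1$, $|\Omega|=1.5$, and $V_0\approx0.6$. The flow above is supported in two strips of total area $0.6<|\Omega|-V_0$, so we may take $\rho=1$ on both. Then
\[
\mathfrak m\le3\int_{0.15}^{0.35}300^2\,(4y^3-0.29y)^2\,\mathrm dy<47 .
\]
For the floor $\eta=10^{-3}$ used in \cite{ZLZ}, Theorem~\ref{thm:plane} gives $m_{\rm all}<0.047$. The final augmented objective reported there is $29.28$. Our designs send the flow through the porous phase and leave the fluid at rest. We do not claim that they can be represented on the mesh of that computation.

\subsection{Effect of the eddy constraint}

The restriction to $\X_0$ in \eqref{eq:m} changes the value whenever the Stokes flow with datum $\bu_d$ has an eddy and $V_0$ is small. Indeed, $\X_0$ is weakly closed in $H^1$, because the maximum principle survives uniform limits. The Stokes flow is the unique minimizer in \eqref{eq:trivial}. Hence $\mathfrak m\ge D_0+c$ for some $c>0$ independent of $V_0$. With $\X$ in place of $\X_0$, a constant $\rho$ would give at most $D_0|\Omega|/(|\Omega|-V_0)$.

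\section{Conclusions}

The viscosity condition that yields existence in \cite{ZLZ} ties every part of the fluid to the outer boundary. Under the assumptions of Corollary~\ref{cor}, this raises the optimal viscous energy by a factor of order $1/\eta$, and no other level-set functions can gain more in order of magnitude. In three dimensions, for non-rigid data, removing the Eikonal constraint destroys existence. The gain is possible because the objective does not count Darcy or BJS dissipation, so it need not correspond to a saving in pumping power.

The exact values for signed-distance functions are obtained by letting $\varepsilon\to0$ first. When $\varepsilon$ and $\eta$ vanish together, Theorem~\ref{thm:checker} gives no rate, and the joint scaling law remains open. We have also not proved Theorem~\ref{thm:lower} for nonconvex domains.

\appendix
\section{A Korn inequality on sublevel sets}\label{app}

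The proof groups balls by size, as Weigt \cite{Weigt} does to bound the perimeter of a union of balls.

\begin{lemma}[Decomposition of a sublevel set]\label{lem:korn}
Let $\Omega$ be convex, let $\phi$ be $1$-Lipschitz and satisfy \eqref{eq:lions}, and let $s-\min\phi\le2+\diam\Omega$. There are at most countably many points $y_i\in\partial\Omega$, radii $0<r_i\le2+\diam\Omega$, and Lipschitz domains $G_i$ with the following properties. The balls $B(y_i,r_i/50)$ are disjoint, and
\[
\{\phi<s\}=\bigcup_iG_i,\qquad\{\phi=s\}\subset\bigcup_i\partial G_i,\qquad G_i\subset B(y_i,2r_i),\qquad
S_i:=\partial\Omega\cap B(y_i,r_i/50)\subset\partial G_i ,
\]
where level sets are taken in $\Omega$. For each $\bv\in H^1(G_i)^d$ there is a rigid motion $\bR$ with
\begin{equation}\label{eq:local}
r_i^{-1}\int_{G_i}|\bv-\bR|^2+\int_{\partial G_i}|\bv-\bR|^2\le Cr_i\int_{G_i}|\E(\bv)|^2 .
\end{equation}
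Moreover, \eqref{eq:korn} holds. The constants depend only on $\Omega$.
\end{lemma}

\begin{proof}
Put $r(y)=s-\phi(y)$ for $y\in\partial\Omega$. Vitali's covering lemma gives disjoint balls $B(y_i,r_i/50)$, with $r_i=r(y_i)>0$, such that the balls $B(y_i,r_i/10)$ cover $\{r>0\}$. Define
\[
G_i=\Omega\cap\bigcup\big\{B(y,r(y)):\ y\in\partial\Omega\cap B(y_i,r_i/10)\big\}.
\]
Since $r$ is $1$-Lipschitz, each ball in this union contains $B(y_i,r_i/2)$ and lies in $B(y_i,2r_i)$. The stated inclusions follow from this and \eqref{eq:lions}.

The set $\Omega\cap B(y_i,r_i/2)$ contains a ball of radius $cr_i$. As $G_i$ is a union of convex sets containing that ball, it is star-shaped with respect to the ball. After scaling by $1/r_i$, it is the image of the unit ball under a radial map with uniformly bounded bi-Lipschitz constant. In particular, $\partial G_i$ has area at most $Cr_i^{d-1}$, and the scaled Poincar\'e and trace inequalities hold uniformly. On a domain star-shaped with respect to a ball, Korn's inequality
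\[
\min_{W^\top=-W}\|\nabla\bv-W\|_{L^2}\le C\|\E(\bv)\|_{L^2}
\]
holds with a constant depending only on $d$ and on the ratio of the diameter to the radius of the ball \cite{KO}. This proves \eqref{eq:local}.

Next, let $\bR$ be rigid and put $M=\sup_{B(y_i,2r_i)}|\bR|$. If $M>0$ and $\lambda\le\frac12$, the points of this ball where $|\bR|\le\lambda M$ lie within distance $C\lambda r_i$ of a point ($d=2$) or a line ($d=3$). They occupy area at most $C\lambda r_i^{d-1}$ on $S_i$, while $S_i$ has area at least $cr_i^{d-1}$. Fixing $\lambda$ small gives $r_i^{d-1}M^2\le C\int_{S_i}|\bR|^2$. Together with \eqref{eq:local}, this yields
\[
\int_{G_i}|\bv|^2+\int_{\partial G_i}|\bv|^2\le C\int_{S_i}|\bv|^2+Cr_i\int_{G_i}|\E(\bv)|^2 .
\]
The patches $S_i$ are disjoint. For each dyadic range of radii, a given point lies in a bounded number of the $G_i$, because the balls $B(y_i,r_i/50)$ are disjoint. Hence $\sum_ir_i\mathbf 1_{G_i}\le C$. Summing over $i$ gives \eqref{eq:korn}.
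\end{proof}

\end{document}
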